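\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\SiLU}{SiLU}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\cl}{cl}

\title{A CPU Behind the Text: Exact Capacities for\\ Hidden Computation in Grafted Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuit grafting adds exact computation to a pretrained language model (LM) without training. A graft has constant depth, so long loops are run through generated tokens. We prove that these tokens can be the LM's ordinary text, and we determine how much computation such text can carry. (1)~Every $\TC$ function of the context can be grafted into every sufficiently deep RMSNorm/SwiGLU/RoPE Transformer, with exponentially small end-to-end error and no knowledge of the host's weights. (2)~For every Turing machine, one randomly keyed patch runs the machine inside all such hosts of a given shape. Its replies to distinct prompts are exponentially close in total variation to the host's own samples, and it performs $\Omega(T)$ steps in $T$ tokens whenever the text is unpredictable at a constant rate. No cryptographic assumption is used. (3)~We find the optimal speeds, with converses for black-box programs. A circuit that can evaluate the host performs one step per bit of surprisal, up to an additive logarithm. A circuit that cannot, facing next-token probabilities $(p_i)$ in a large vocabulary, has capacity exactly $\int_0^1 f\log_2 f$ steps per token, where $f(u)=\sum_i u^{1/p_i-1}$. A fair choice between two tokens is worth one step to the first circuit and $0.279$ steps to the second.
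\end{abstract}

\section{Introduction}
\label{sec:intro}

Exact circuits can be written directly into the weights of a pretrained LM. \citet{sah2026} does so by appending residual coordinates that share only a normalization factor with the host and add their result to its logits. The aim is a model that computes exactly and still speaks as before. That work handles fixed-size arithmetic and Boolean circuits, and leaves loops to dedicated virtual machines that print execution traces. This suggests that a model must choose between running a long program and writing its normal text. The same expectation supports chain-of-thought monitoring: serial computation must pass through the tokens, so a reader may hope to see it there \citep{korbak2025,browncohen2026}. We show that a graft can do both at once, and we determine its best possible speed.

\begin{table}[t]
\caption{\textbf{Comparison with earlier constructions.} A step is one adaptively computed bit.}
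\label{tab:prior}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Construction} & \textbf{Runs in} & \textbf{Serial computation} & \textbf{Visible text}\\
\midrule
\citet{sah2026} & Patch for one host & None & Near host's off-trigger\\
\citet{merrill2024} & Dedicated model & Any program & The trace\\
\citet{karchmer2026} & Forward pass & $S_5$ word problem & Masked trace\\
\citet{zamir2024} & External sampler & None (given payload) & Host's\\
\midrule
\cref{thm:blind} & One patch for all hosts & Any program, at capacity & Host's\\
\cref{thm:informed} & Forward pass & Any program, at capacity & Host's\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Scope and Contributions.}
The results are theoretical (\cref{tab:prior}), and all proofs are in Appendix~\ref{app:proofs}.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Universal Grafting (\cref{thm:graft}):} Any constant-depth threshold circuit on the whole context can be grafted. The patch depends only on the host's shape, and the guarantee concerns the final logits.
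\item \textbf{A Hidden CPU for Every Host (\cref{thm:blind}):} One keyed patch runs a given program while preserving the law of the sampled replies. It never sees the host's probabilities, and its speed adapts to the randomness that the text happens to contain.
\item \textbf{Exact Capacities (\cref{thm:informed,thm:converse}):} With access to the host's probabilities, the optimal number of steps is the surprisal of the text up to an additive logarithm. Without access, the optimal rate is an explicit, strictly smaller quantity, which the patch attains.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\textbf{Compiled Circuits and Serial Depth.}
RASP and Tracr \citep{weiss2021,lindner2023} compile programs into stand-alone Transformers. We take the grafting architecture and the Mellin quadrature from \citet{sah2026}. A fixed-depth forward pass lies in $\TC$ \citep{merrill2023,chiang2025}, whereas a visible chain of thought can simulate a Turing machine \citep{merrill2024}. \citet{he2026} show that the chains of an accurate reasoner are far from those that a shallow process can generate. That statement concerns fixed weights, while our guarantee averages over a secret key.

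\textbf{Hidden Reasoning.}
The closest work is by \citet{karchmer2026}, who masks the running product of an $S_5$ computation with a weak pseudorandom function and proves such a function necessary in his model. This hides what is computed. Hiding the computation inside a benign text distribution is explicitly left there to future work. \citet{mohammadkhani2026}, as summarized by Karchmer, show that hidden computations leak information which cryptography can make inaccessible. \citet{draguns2026} conceal dormant capabilities in weights. We know of no earlier result that hides a running computation in the text of an arbitrary host at the optimal rate.

\textbf{Steganography, Watermarks, and Feedback Codes.}
Several of our ingredients come from this literature, which treats a sender and a receiver that are unrestricted algorithms \citep{hopper2002,zamir2024}. Keyed Gumbel sampling is due to \citet{aaronson2023}, and \citet{fernandez2023} index its noise by a message. The density $f$ appears in the analysis of watermark detection by \citet{li2025}. Steganography by arithmetic decoding appears in \citet{sallee2003} and \citet{ziegler2019}. The use of an initial stretch of text as a nonce is from \citet{christ2024}. Our stopping rule follows rateless coding for individual channels \citep{lomnitz2011}, and our converse is related to the characterization of Gumbel noise by \citet{yellott1977}. In our setting the sender and the receiver are the same stateless constant-depth circuit, and it cannot compute the next part of the message until it has decoded the earlier parts.

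\section{Problem Setup and Main Theorems}
\label{sec:theory}

\textbf{Hosts and Patches.}
Throughout, $N$ is a sufficiently large size parameter, and $\log$ and $\KL$ are in bits. A \emph{text} is a start token, which is never generated, followed by at most $N$ tokens from a vocabulary of size $V\le N$. An \emph{LM} assigns to each text a vector $z$ of next-token logits, where $-\infty$ is allowed.

A \emph{host} is an LM computed over $\mathbb R$ by an $L$-layer pre-norm Transformer of width $d$. It uses causal softmax attention with RoPE, bias-free SwiGLU, and RMSNorm with constant $\varepsilon\in[2^{-N},1]$. It has at most $N$ parameters, each of magnitude at most $2^N$. Its \emph{shape} consists of its dimensions, RoPE frequencies and $\varepsilon$.

As in \citet{sah2026}, a \emph{patch} appends $K$ residual coordinates, called wires, together with heads, neurons, and embedding and unembedding columns. No weight connects a wire to a host coordinate, and the norm gains are multiplied by $\sqrt{d/(d+K)}$. We make three further changes. We multiply $\varepsilon$ by $d/(d+K)$, append one last feed-forward sublayer that acts only on wires, and multiply the host's final norm gain by a scalar $a$.

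\textbf{Programs and Machines.}
A text splits at its first separator token into a prompt $x$ and a reply $y_1,y_2,\dots$. Write $p_t$ for the LM's distribution of $y_t$ given the preceding text. The \emph{surprisal} of the reply is
\[
S_T=-\sum_{t\le T}\log p_t(y_t).
\]
A \emph{program} is a function $g(x,\cdot)\colon\{0,1\}^*\to\{0,1\}$. Its \emph{trace} $w$ is defined by $w_{i+1}=g(x,w_1\cdots w_i)$, and each bit is one \emph{step}.

A \emph{machine} consists of a scalar $a\ge0$ and a threshold circuit of constant depth and size $\poly(N)$. The circuit has a random key, drawn once, and oracle gates for $g$. From the current text it computes a vector $\Delta\in\mathbb R^V$ and a bit string $\hat w$. The next token is drawn from
\[
\softmax(az+\Delta),
\]
where $az=0$ if $a=0$. Only the text passes from one token to the next. The machine is \emph{blind} if $a>0$ and nothing in it depends on the LM. It is \emph{informed} if it also has oracle gates for the LM's next-token probabilities.

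The \emph{progress} $m_T$ after $T$ reply tokens is the length of the longest common prefix of $\hat w$ and $w$. Since $\hat w$ is computed within the forward pass, the model can print any constant-depth function of it on request.

\textbf{Cover.}
An observer of unlimited computing power knows the LM and the program but not the key. It adaptively submits prompts and receives sampled replies. A machine has \emph{cover error} $\delta$ if the observer's view is always within total variation $\delta$ of its view with the unmodified LM.

\begin{remark}[Programs and keys]
\label{rem:scope}
An $s$-step run of a fixed Turing machine is an $O(s)$-bit trace of a program in $\TC$, as in \citet{merrill2024}. The trace lists the transitions. Each head position is a difference of counts, and the scanned symbol is the last one written at that position, or else the initial one. The depth does not depend on the Turing machine.

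Our keys are $N$-wise independent functions, which give unconditional guarantees for $N$ replies. If they are replaced by a pseudorandom function in $\TC$ \citep{naor2004}, the same proofs give cover against polynomial-time observers who see any polynomial number of replies, provided the LM and the program run in polynomial time.
\end{remark}

Three obstacles arise: (1)~each sublayer scales the wires by an unknown factor that depends on the host; (2)~the usual steganographic decoders are sequential, whereas ours must recover the whole trace in constant depth at every token; and (3)~a blind machine does not know which tokens were free choices and which were forced.

\textbf{Intuition.}
If the $U_v$ are independent and uniform on $[0,1]$, the maximizer of $z_v-\ln(-\ln U_v)$ has law $\softmax(z)$. This is an additive change of the logits, so a patch can make it without knowing $z$. If the winning token has probability $q$, its own number $U_v$ has the law $\mu_q$ given by
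\[
\mu_q([0,u])=u^{1/q}.
\]
This law is uniform only when $q=1$. We keep one table of random numbers for each possible next piece of the trace, and sample with the table of the correct piece. Later passes look for the table whose entries at the chosen tokens are not uniform.

Accordingly, let $\nu$ be the law of the first $r$ binary digits of a sample from $\frac1T\sum_{t\le T}\mu_{p_t(y_t)}$, and define
\begin{equation}
\label{eq:Br}
B_r(y_{\le T})=\KL(\nu\,\|\,\mathrm{uniform}).
\end{equation}

\begin{theorem}[Universal Grafting]
\label{thm:graft}
Let a threshold circuit of constant depth $D$ and size $\poly(N)$ map each text to a vector $\Delta\in\mathbb R^V$ in fixed-point binary, and let $0\le a\le2^{\poly(N)}$. For every shape with $L\ge D+5$ there is a patch, of size $\poly(N)$ and with weights at most $2^{\poly(N)}$, such that for every host of that shape and every text the patched logits $z'$ satisfy
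\[
\|z'-(az+\Delta)\|_\infty\le2^{-2N}.
\]
\end{theorem}

\begin{theorem}[A Hidden CPU for Every Host]
\label{thm:blind}
Fix integers $r,c\ge1$ and a real $\eta>0$. There is a blind machine with the following properties, for every LM and every program.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{(Cover).} For $N$ replies to distinct prompts, the cover error is at most $2^{-N}$.
\item \textbf{(Speed).} On each prompt, with probability at least $1-N^{-c}$ and for all $T$ simultaneously, $\hat w$ is a prefix of the trace and
\begin{equation}
\label{eq:speed}
m_T\ge T\big(B_r(y_{\le T})-\eta\big)-O(\log N).
\end{equation}
Moreover, $B_r(y_{\le T})\ge\frac16\big(\frac1T\sum_{t\le T}(1-p_t(y_t))\big)^2$.
\item \textbf{(One patch).} There is an absolute constant $L_0$ with the following property. For every Turing machine and every shape with $L\ge L_0$, one keyed patch of size $\poly(N)$ satisfies (1) and (2) in every host of that shape.
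\end{enumerate}
\end{theorem}

Thus any problem in $\mathsf P$ can be solved during a polynomially long reply on an unrelated subject, as long as the average of $1-p_t(y_t)$ exceeds a fixed positive constant. No test on the replies, efficient or not, detects this with advantage above $2^{-N}$.

\begin{theorem}[One Step per Bit of Surprisal]
\label{thm:informed}
Fix $c\ge1$ and let $1\le k\le N$. There is an informed machine with the following properties, for every program and every LM whose probabilities are multiples of $2^{-N}$.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{(Cover).} For $N$ replies, with repeated prompts allowed, the cover error is at most $N^22^{-k}$.
\item \textbf{(Speed).} On each prompt, with probability at least $1-N^{-c}$ and for all $T$ simultaneously, $\hat w$ is a prefix of the trace and $m_T\ge S_T-k-O(\log N)$.
\end{enumerate}
\end{theorem}

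The converse for blind machines uses the following LMs. A \emph{profile} $\Pi$ is a distribution on finitely many probability vectors with positive entries. A \emph{random $\Pi$-source} is an LM that depends only on the reply position. For each position, independently, it draws $p\sim\Pi$ and assigns the entries of $p$ to distinct, uniformly random tokens. Define
\begin{equation}
\label{eq:B}
f_\Pi(u)=\E_{p\sim\Pi}\sum_i u^{1/p_i-1},
\qquad
B(\Pi)=\int_0^1f_\Pi(u)\log f_\Pi(u)\,du .
\end{equation}

\begin{theorem}[Matching Converses]
\label{thm:converse}
Fix a prompt and a reply length $T$, and let the program be a uniformly random function. Consider a machine of depth $D$ and size $Z$.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{(Any machine).} For every LM and every $s\ge0$,
\[
\Pr[m_T>S_T+s]\le Z(2Z+1)^D2^{-s}.
\]
\item \textbf{(Blind machines).} For every $\Pi$ and $\eta>0$ there are $\delta>0$ and $V_0$ such that the following holds when $V\ge V_0$. Suppose the machine is blind and has cover error at most $\delta$ for one reply, for every LM and every program. If $\Pr[m_T\ge m]\ge\pi>0$ on a random $\Pi$-source, then
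\[
m\le\frac{T(B(\Pi)+\eta)+1}{\pi}+D\log(2Z+1).
\]
\end{enumerate}
\end{theorem}

Part (2) does not assume that the machine uses Gumbel noise. The bound follows from the cover requirement alone, and $\delta$ depends on neither $T$ nor $V$.

\section{Primitives and Machine Synthesis}
\label{sec:arch}

\textbf{Constant-Depth Primitives.}
Threshold circuits of constant depth and polynomial size can count and compare, and can perform division, iterated addition and iterated multiplication on $\poly(N)$-bit integers \citep{hesse2002}. By scaling and truncating the Taylor series, they can therefore compute logarithms to $\poly(N)$ bits. They can also evaluate polynomials of degree below $N$ over $\mathbb F_{2^n}$ for $n=2\cdot3^j\le\poly(N)$ \citep{healy2006}. Our key is a uniformly random such polynomial $F$, with $n$ large enough to encode its inputs and outputs. Its values at any $N$ distinct points, even adaptively chosen ones, are independent and uniform.

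A machine can also \emph{look ahead}. Given a prefix of the trace, it finds the next $\ell=O(\log N)$ bits in constant depth by checking all $2^\ell$ extensions with parallel calls to $g$.

\subsection{The Blind Machine}
\label{sec:blind}

Set $\theta=\ell+(2^r+c+4)\lceil\log(N+1)\rceil$, and choose $\ell=O(\log N)$ so that $\ell\ge r$ and $\ell/(\theta+r)\ge1-\eta/(2r)$. A \emph{packet} is a pair $P=(i,b)$ with index $1\le i\le N$ and payload $b\in\{0,1\}^\ell$. It is \emph{true} if $b$ is the $i$th block of $\ell$ bits of the trace. There are $\poly(N)$ packets, so we can read $F(x)$ as a table of $8N$-bit numbers $U_{t,P,v}\in[0,1)$, one for each position, packet and token. Given $y_{\le t}$, the machine runs three stages.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Decode.} For each packet $P$ and each interval $I\subseteq[1,t]$, let $\hat\nu_{P,I}$ be the empirical law of the first $r$ digits of the numbers $U_{s,P,y_s}$, $s\in I$. Accept $P$ if, for some $I$,
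\begin{equation}
\label{eq:accept}
|I|\cdot\KL(\hat\nu_{P,I}\,\|\,\mathrm{uniform})\ge\theta .
\end{equation}
Let $n_t$ be the largest $n\ge0$ such that each index $1,\dots,n$ has an accepted packet. Let $\hat w$ concatenate their payloads, taking the lexicographically first one at each index.
\item \textbf{Execute.} Look ahead from $\hat w$ to obtain the packet $P$ of index $n_t+1$. If $n_t=N$, reuse the last decoded packet.
\item \textbf{Emit.} Put $a=8N2^{2N}$ and $\Delta_v=a\tilde G_v$. Here $\tilde G_v$ approximates $-\ln(-\ln u)$ to within $2^{-3N}$ at $u=U_{t+1,P,v}+2^{-8N-1}$.
\end{enumerate}
If the digit patterns have counts $c_j$, then \eqref{eq:accept} is the integer comparison $2^{r|I|}\prod_jc_j^{c_j}\ge2^\theta|I|^{|I|}$. All packets and intervals are tested in parallel. Each packet carries its own index, so the decoder never has to locate the boundaries between packets. The depth is an absolute constant, and $r,c,\eta$ affect only the size.

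\subsection{The Informed Machine}
\label{sec:informed}

Let $\ell=2\lceil(c+4)\log N\rceil$. The machine samples from the LM, with $\hat w$ empty, until the first time $t_0$ at which $S_{t_0}\ge k$. It then reads $F(x,y_{\le t_0})$ as a pad of $N^2+\ell$ bits.

Put $I_{t_0}=[0,1)$. Split each $I_t$ into half-open \emph{children} with lengths proportional to $p_{t+1}$, and let $I_{t+1}$ be the child belonging to $y_{t+1}$. For $t\ge t_0$ the machine runs three stages.
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item \textbf{Decode.} Find the smallest dyadic interval containing $I_t$, and call its length $2^{-j_t}$. Add the pad modulo $2$ to its $j_t$ digits, obtaining $\hat w_t$.
\item \textbf{Execute.} Extend $\hat w_t$ by $\ell$ bits and add the pad again. The result names a dyadic interval $J_t$ of length $2^{-j_t-\ell}$. Call $t$ \emph{stuck} if $J_t$ is not contained in one child of $I_t$.
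\item \textbf{Emit.} If no time in $[t_0,t]$ is stuck, emit the token whose child contains $J_t$, and output $\hat w=\hat w_t$. Otherwise let $s$ be the first stuck time. Emit the token with child $I'$ with probability $|I'\cap J_s|/|I_t\cap J_s|$, and output $\hat w=\hat w_s$.
\end{enumerate}
The endpoints of $I_t$ are sums of products of the LM's probabilities. Hence all the intervals $I_s,J_s$ with $s\le t$ can be computed in parallel. To emit a prescribed distribution, take $a=0$ and let $\Delta$ be its natural logarithm to within $2^{-3N}$, with $-4N$ in place of $\ln0$. This costs at most $2^{-2N}$ in total variation per token. On texts where the rules are undefined, the outputs are arbitrary.

The LM's probabilities may themselves be computable in $\TC$, as for fixed-depth finite-precision Transformers \citep{merrill2023,chiang2025}. \Cref{thm:graft} then turns this machine into a Transformer, in general one deeper than the original LM.

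\section{Evaluation of the Capacities}
\label{sec:eval}

Fix a profile $\Pi$, and let $V\to\infty$ and $T/\log N\to\infty$. Call a rate $R$ \emph{achievable} if some machine with vanishing cover error has $m_T\ge RT$ with probability tending to one on a random $\Pi$-source, for every program.

\textbf{Blind Capacity.}
On this source the numbers $p_t(y_t)$ are independent and identically distributed. So $\frac1T\sum_t\mu_{p_t(y_t)}$ converges to $\E_p\sum_ip_i\mu_{p_i}$, whose density is $f_\Pi$. This density is continuous, so the limit of $B_r$ tends to $B(\Pi)$ as $r\to\infty$. By \cref{thm:blind} and \cref{thm:converse}(2), \emph{the supremum of the rates achievable by blind machines is exactly $B(\Pi)$.} The machines that approach it do not need to know $\Pi$ beyond the choice of $r$ and $\eta$.

\textbf{Informed Capacity.}
Likewise, $S_T/T$ converges to the mean entropy $H(\Pi)$. For profiles with dyadic entries, \cref{thm:informed} with $k=\lceil3\log N\rceil$ and \cref{thm:converse}(1) show that the informed capacity is exactly $H(\Pi)$.

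\textbf{The Price of Blindness (\cref{tab:cap}).}
Direct integration gives $\KL(\mu_q\|\mu_1)=\log(1/q)-(1-q)\log e$. By convexity,
\[
B(\Pi)\le H(\Pi)-\Big(1-\E_p\sum_ip_i^2\Big)\log e ,
\]
so the gap is strict unless the source is deterministic. In the last row of the table, $f_\Pi(u)=1+\rho(2u-1)$. That row shows that the square in \cref{thm:blind}(2) cannot be avoided.

\begin{table}[ht]
\caption{\textbf{Capacities in steps per token}, computed from \eqref{eq:B}.}
\label{tab:cap}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Next-token distribution} & \textbf{Informed} & \textbf{Blind}\\
\midrule
Uniform on two tokens & $1$ & $1-\frac12\log e\approx0.279$\\
Uniform on $k$ tokens, $k$ a power of two & $\log k$ & $\log k-(1-1/k)\log e$\\
Uniform on two with probability $\rho$, otherwise forced & $\rho$ & $\frac16\rho^2\log e+O(\rho^4)$\\
\bottomrule
\end{tabular}
\end{table}

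\section{Discussion, Limitations, and Conclusion}
\label{sec:discussion}

\textbf{(1)~What is preserved:} Cover concerns sampled replies and averages over the key. For a fixed key, both machines are almost deterministic while they compute. Perplexity is therefore not preserved, and the next-token KL measurement of \citet{sah2026} would expose them. So would resampling from the middle of a reply. The blind machine also needs distinct prompts, for example prompts with a timestamp.

\textbf{(2)~Size and precision:} The patches have polynomial size in the context length and use real arithmetic with exponentially large weights. The exponent grows as the rate approaches blind capacity. We ran no experiments and make no claim about existing checkpoints or fixed floating-point formats. Whether size polylogarithmic in the reply length suffices remains open.

\textbf{(3)~Scope of the converses:} They apply to compilers that treat the program as a black box, as ours do. A particular program may have shortcuts. Excluding shortcuts for polynomial-time programs would require separating $\mathsf P$ from $\TC$.

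\textbf{Conclusion.}
A graft can use its host's ordinary replies as its execution trace. The amount of computation available is the surprisal of the text if the circuit can evaluate the host, and it is governed by the smaller functional $B$ if it cannot.

\section*{Impact Statement}
These results mark a limit of oversight that reads only sampled text, when the weights may have been altered. They also indicate which checks remain useful. Inspecting next-token probabilities, or resampling from a fixed prefix, detects both constructions. For black-box programs, the surprisal of a transcript under a trusted model bounds the number of steps that it can carry, whatever the encoding. The constructions are asymptotic, and we provide no implementation.

\begin{thebibliography}{99}\small
\bibitem[Aaronson(2023)]{aaronson2023} S.~Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
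\bibitem[Brown-Cohen et~al.(2026)]{browncohen2026} J.~Brown-Cohen, D.~Lindner, and R.~Shah. Quantifying the necessity of chain of thought through opaque serial depth. arXiv:2603.09786, 2026.
\bibitem[Chiang(2025)]{chiang2025} D.~Chiang. Transformers in uniform $\TC$. \emph{TMLR}, 2025.
\bibitem[Christ et~al.(2024)]{christ2024} M.~Christ, S.~Gunn, and O.~Zamir. Undetectable watermarks for language models. In \emph{COLT}, 2024.
\bibitem[Cover and Thomas(2006)]{cover2006} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Draguns et~al.(2026)]{draguns2026} A.~Draguns, S.~R. Motwani, R.~Douglas, and C.~Schroeder de Witt. AI models can provably hide arbitrary capabilities. arXiv:2610.13928, 2026.
\bibitem[Fernandez et~al.(2023)]{fernandez2023} P.~Fernandez, A.~Chaffin, K.~Tit, V.~Chappelier, and T.~Furon. Three bricks to consolidate watermarks for large language models. In \emph{WIFS}, 2023.
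\bibitem[He et~al.(2026)]{he2026} J.~He, J.~Fan, X.~Xiao, R.~Marculescu, and A.~Ribeiro. Ceiling of a task: When can a transformer succeed without its chain of thought? arXiv:2609.33134, 2026.
\bibitem[Healy and Viola(2006)]{healy2006} A.~Healy and E.~Viola. Constant-depth circuits for arithmetic in finite fields of characteristic two. In \emph{STACS}, 2006.
\bibitem[Hesse et~al.(2002)]{hesse2002} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{JCSS}, 65(4), 2002.
\bibitem[Hopper et~al.(2002)]{hopper2002} N.~Hopper, J.~Langford, and L.~von Ahn. Provably secure steganography. In \emph{CRYPTO}, 2002.
\bibitem[Karchmer(2026)]{karchmer2026} A.~Karchmer. Chains of unintelligible thought: Cryptographic foundations and agentic risks. arXiv:2612.00105, 2026.
\bibitem[Korbak et~al.(2025)]{korbak2025} T.~Korbak et~al. Chain of thought monitorability: A new and fragile opportunity for AI safety. arXiv:2507.11473, 2025.
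\bibitem[Li et~al.(2025)]{li2025} X.~Li, F.~Ruan, H.~Wang, Q.~Long, and W.~J. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. \emph{Annals of Statistics}, 2025.
\bibitem[Lindner et~al.(2023)]{lindner2023} D.~Lindner et~al. Tracr: Compiled transformers as a laboratory for interpretability. In \emph{NeurIPS}, 2023.
\bibitem[Lomnitz and Feder(2011)]{lomnitz2011} Y.~Lomnitz and M.~Feder. Communication over individual channels. \emph{IEEE Transactions on Information Theory}, 57(11), 2011.
\bibitem[Merrill and Sabharwal(2023)]{merrill2023} W.~Merrill and A.~Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. \emph{TACL}, 2023.
\bibitem[Merrill and Sabharwal(2024)]{merrill2024} W.~Merrill and A.~Sabharwal. The expressive power of transformers with chain of thought. In \emph{ICLR}, 2024.
\bibitem[Mohammadkhani et~al.(2026)]{mohammadkhani2026} Mohammadkhani et~al., 2026. Reference [MKSH26] in \citet{karchmer2026}.
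\bibitem[Naor and Reingold(2004)]{naor2004} M.~Naor and O.~Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{JACM}, 51(2), 2004.
\bibitem[Sah(2026)]{sah2026} T.~Sah. A CPU inside an LLM: Zero-gradient compilation of exact circuits into pretrained weights. arXiv:2611.26450, 2026.
\bibitem[Sallee(2003)]{sallee2003} P.~Sallee. Model-based steganography. In \emph{IWDW}, 2003.
\bibitem[Weiss et~al.(2021)]{weiss2021} G.~Weiss, Y.~Goldberg, and E.~Yahav. Thinking like transformers. In \emph{ICML}, 2021.
\bibitem[Yellott(1977)]{yellott1977} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15(2), 1977.
\bibitem[Zamir(2024)]{zamir2024} O.~Zamir. Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360, 2024.
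\bibitem[Ziegler et~al.(2019)]{ziegler2019} Z.~Ziegler, Y.~Deng, and A.~Rush. Neural linguistic steganography. In \emph{EMNLP}, 2019.
\end{thebibliography}

\appendix
\section{Complete Mathematical Proofs}
\label{app:proofs}

\subsection{Proof of \cref{thm:graft} (Universal Grafting)}

We choose an accuracy parameter $n=\poly(N)$ at the end. Call a positive number \emph{moderate} if it lies between $2^{-\poly(N)}$ and $2^{\poly(N)}$, for a polynomial that does not depend on $n$.

Store every wire multiplied by $2^{-n}$, and undo this factor in its norm gain. Let $h_{\mathrm{NL}}$ be the host coordinates and $h_{\mathrm{circ}}$ the stored wires. After the rescaling of the gains and of $\varepsilon$, a sublayer reads both the host coordinates and the wire values multiplied by
\begin{equation}
\label{eq:lambda}
\lambda=\big((\|h_{\mathrm{NL}}\|^2+\|h_{\mathrm{circ}}\|^2)/d+\varepsilon\big)^{-1/2}.
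\end{equation}
Since $\|\lambda h_{\mathrm{NL}}\|\le\sqrt d$, all host activations have a moderate upper bound. Hence, while $\|h_{\mathrm{circ}}\|\le1$, every $\lambda$ lies in $[1/\Lambda,\Lambda]$ for one moderate $\Lambda$ common to all hosts. In Steps 1--3 we treat the factors $\lambda$, one for each position and sublayer, as arbitrary given numbers in this range. Every result is written to a fresh wire.

\paragraph{Step 1 (Two ideal operations).}
We have $|2^{-n}\SiLU(2^ns)-\ReLU(s)|\le2^{-n}$ for all $s$. A neuron can therefore approximate $\ReLU(\lambda X)\cdot\lambda Y$, where $X$ and $Y$ are linear forms in the wires. Put $\cl(s)=\min(1,\max(0,s))$. For $\rho>0$,
\begin{equation}
\label{eq:clamp}
\big(\ReLU(\lambda X)-\ReLU(\lambda X-\lambda\rho)\big)\lambda\rho=(\lambda\rho)^2\cl(X/\rho),
\qquad
\ReLU(\lambda\rho)\,\lambda\rho=(\lambda\rho)^2 .
\end{equation}
Say that numbers $b_i$ are \emph{held in unit $\rho$} if wires carry $\rho$ and all the $\rho b_i$. By \eqref{eq:clamp}, one feed-forward sublayer can hold the clamps of any affine functions of the $b_i$, in the new unit $(\lambda\rho)^2$.

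The second operation is division. For $e\in\{0,1\}$ let $\psi_e(u)=\exp((2+e)u)/(1+\exp(\exp u))$. For $\tilde\rho>0$ and $\alpha_j=\exp(j/n)$,
\[
\frac1n\sum_{j\in\mathbb Z}\alpha_j^{\,e}\,\SiLU(-\alpha_j\tilde\rho)(-\alpha_j\tilde X)
=\frac{\tilde X}{\tilde\rho^{\,1+e}}\cdot\frac1n\sum_{j\in\mathbb Z}\psi_e(j/n+\ln\tilde\rho).
\]
The case $e=0$ is the quadrature of \citet{sah2026}. The Fourier transform of $\psi_e$ at $\xi$ is $\Gamma(2+e-i\xi)$ times the Dirichlet eta function at the same point, so it is $O(\exp(-|\xi|))$. By Poisson summation, the last factor above equals $\int\psi_e+O(2^{-n})$, uniformly in $\tilde\rho$. Since $\psi_e(u)=O(\exp(-|u|))$, keeping $\poly(n,N)$ terms gives the same accuracy for all moderate $\tilde\rho$.

Taking $(\tilde X,\tilde\rho)=(\lambda X,\lambda\rho)$ and $e=0$, one sublayer approximates $X/\rho$. Taking $\rho=1$ and $e=1$, one sublayer approximates $X/\lambda$.

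\paragraph{Step 2 (The construction with ideal operations).}
The embedding supplies a constant wire equal to $1$ and an indicator wire for each token. Number the positions from $0$.

\emph{Finding the position.} In the first attention sublayer use five heads, each with the start-token indicator as its value. Let $\lambda_0$ be the factor at position $0$ in this sublayer. One head has zero queries and keys, and at position $t$ it returns $\rho=\lambda_0/(t+1)$, as in \citet{weiss2021}.

The other four heads take the start-token indicator as key, placed along one axis of a rotary plane. Their queries are a large moderate multiple of the constant wire, placed along the four signed axes of that plane. All scores are zero except at position $0$, where they are a common positive multiple of $\pm\cos t\omega$ and $\pm\sin t\omega$. One of these four numbers is at least $1/\sqrt2$. For a large enough multiple, the outputs $o_1,\dots,o_4$ therefore satisfy
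\[
(t+\tfrac12)\rho\le\max_ho_h\le(t+1)\rho .
\]
For $0\le j\le N+1$, layer 1 computes $\sum_h\cl(2o_h/\rho-2j)$. This is at least $1$ if $j\le t$, and it is $0$ otherwise. Layer 2 clamps it and so holds $\mathbf 1[j\le t]$.

\emph{Collecting the text.} Layer 3 multiplies $\mathbf 1[j\le t]-\mathbf 1[j+1\le t]$ by each token indicator. The resulting wire $(j,v)$ is moderate at position $j$ if token $j$ is $v$, and it is zero in all other cases. In layer 4, uniform heads average these wires. At position $t$, the average of wire $(j,v)$ is moderate if $j\le t$ and token $j$ is $v$, and it is zero otherwise. The feed-forward sublayer of layer 4 clamps a large moderate multiple of it, using the constant wire as the unit. Each position now holds the one-hot encoding of its whole text in a single unit.

\emph{Running the circuit.} We may take the circuit to be layered, with integer weights. A gate $\mathbf 1[\sum_ic_ib_i\ge\tau]$ equals $\cl(\sum_ic_ib_i-\tau+1)$, so layers $5,\dots,D+4$ evaluate the circuit. All units remain moderate because $D$ is constant. Each $\Delta_v$ is a linear function of the output bits. Layer $D+5$ divides by the unit and writes $\Delta_v$ itself. The appended sublayer writes $\Delta_v/\lambda$, where $\lambda$ is its own factor, and the unembedding sends this wire to logit $v$.

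\paragraph{Step 3 (Errors in the wires).}
The first attention sublayer reads exact values. Only a constant number of later sublayers write to wires. With the factors $\lambda$ fixed, each of their ideal maps has a moderate Lipschitz constant on a neighborhood of moderate radius around the ideal values. On that neighborhood the actual map differs from the ideal one by at most $2^{-n}$ times a moderate number. By induction, for large $n$, the same kind of bound holds for the error in every wire.

\paragraph{Step 4 (Errors in the logits).}
The wire values have a moderate upper bound, so $\|h_{\mathrm{circ}}\|$ is at most $2^{-n}$ times a moderate number. Proceeding one sublayer at a time, this justifies the assumption $\|h_{\mathrm{circ}}\|\le1$.

By \eqref{eq:lambda}, the wires change each $\lambda$ by a relative amount at most $\|h_{\mathrm{circ}}\|^2/(d\varepsilon)$. Each host sublayer, including its normalization, has a moderate Lipschitz bound, because $\varepsilon\ge2^{-N}$ and normalized inputs are bounded. There are $O(N)$ sublayers, so the product of these bounds is still moderate. The host's contribution to the logits is therefore $az$, up to $2^{-n}$ times a moderate number.

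The appended sublayer leaves $h_{\mathrm{NL}}$ unchanged. Its factor $\lambda$ and the final factor $\lambda'$ thus agree to the same accuracy. The wires contribute $\lambda'\Delta_v/\lambda$, which is $\Delta_v$ to that accuracy. A large enough polynomial $n$ makes the total error at most $2^{-2N}$. No choice depended on the host's weights. \qed

\subsection{Proof of \cref{thm:blind} (A Hidden CPU for Every Host)}

\paragraph{Part 1 (Cover).}
The tables for $N$ distinct prompts are independent and uniform. Extend each entry by fresh random digits, making it uniform on $[0,1]$. Consider the \emph{ideal machine}, which decodes as in \cref{sec:blind} and emits
\[
y_t=\arg\max_v\big(z_v-\ln(-\ln U_{t,P_t,v})\big),
\]
where $P_t$ is the packet selected from $y_{<t}$. Both $y_{<t}$ and $P_t$ are functions of the entries with position index below $t$. Condition on those entries.

The variables $E_v=-\ln U_{t,P_t,v}$ are independent standard exponentials, and $y_t$ minimizes $E_v/p_t(v)$. These quotients are independent exponentials with rates $p_t(v)$. So $y_t$ has law $p_t$, and the minimum is a standard exponential independent of $y_t$. The ideal machine therefore has cover error zero. Moreover, given the earlier entries and $y_t$,
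\begin{equation}
\label{eq:winner}
U_{t,P_t,y_t}\sim\mu_{p_t(y_t)} .
\end{equation}

Now let $\gamma=2^{-2N}$. Token $v$ wins by a margin of at least $\gamma$ with probability
\[
\frac{e^{-\gamma}p_t(v)}{e^{-\gamma}p_t(v)+1-p_t(v)}\ge e^{-\gamma}p_t(v).
\]
So the winning margin is below $\gamma$ with probability at most $\gamma$. Except with probability $2V\gamma$, all the $U_{t,P_t,v}$ lie in $[\gamma,1-\gamma]$. There the derivative of $-\ln(-\ln u)$ is at most $2/\gamma$, so each $\tilde G_v$ is within $\gamma/4$ of its ideal value. The ideal winner then leads in $az+\Delta$ by at least $a\gamma/2=4N$.

Even if each logit has a further error of at most $1$, the softmax selects another token with probability at most $Ve^{2-4N}$. Summing over at most $N^2$ tokens, the actual and ideal machines can be coupled to agree except with probability $2^{-N}$. This proves (1), and it suffices to prove (2) for the ideal machine with failure probability $N^{-c}/2$.

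\paragraph{Part 2 (Speed).}
\emph{No false packet is accepted.} Consider a modified ideal machine that tests only true packets. Its reply is independent of the entries belonging to false packets. For a false packet and a fixed interval, the digit patterns examined in \eqref{eq:accept} are thus independent and uniform. There are at most $(N+1)^{2^r}$ empirical laws, and a given law $\hat\nu$ occurs with probability at most $2^{-|I|\KL(\hat\nu\|\mathrm{uniform})}$ \citep[Section~11.1]{cover2006}. Hence some false packet satisfies \eqref{eq:accept} on this reply with probability at most
\[
N2^\ell\cdot N^2\cdot(N+1)^{2^r}2^{-\theta}\le N^{-c-1}.
\]
Otherwise, induction on $t$ shows that the ideal machine and the modified one have the same run. In that case $\hat w$ is always a prefix of the trace, and $m_T=\ell n_T$. Assume this from now on.

\emph{Non-uniform digits force progress.} If $n_T=N$, then $m_T\ge rT$ and \eqref{eq:speed} holds because $B_r\le r$. Suppose $n_T<N$. Let $\hat\nu_T$ be the empirical law of the first $r$ digits of $U_{t,P_t,y_t}$, $t\le T$.

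Since $n_t$ is nondecreasing, $[1,T]$ splits into at most $n_T+1$ intervals on each of which $P_t$ is constant. Let $[s,s']$ be one of them. Its packet had not been accepted at time $s'-1$, so the left side of \eqref{eq:accept} is below $\theta$ on $[s,s'-1]$. On the single position $s'$ it equals $r$. The law $\hat\nu_T$ is the length-weighted average of the empirical laws of all these pieces. By convexity of $\KL$,
\[
T\cdot\KL(\hat\nu_T\|\mathrm{uniform})\le(n_T+1)(\theta+r).
\]
This divergence is at most $r$, so the choice of $\ell$ gives
\begin{equation}
\label{eq:progress}
m_T\ge T\big(\KL(\hat\nu_T\|\mathrm{uniform})-\eta/2\big)-\ell .
\end{equation}

\emph{Concentration.} By \eqref{eq:winner}, each coordinate of $T(\hat\nu_T-\nu)$, with $\nu$ as in \eqref{eq:Br}, is a martingale in $T$ with increments bounded by $1$. Azuma's inequality and a union bound give $\|\hat\nu_T-\nu\|_\infty=O(\sqrt{\log N/T})$ for all $T$, except with probability $N^{-c-1}$. The function $\KL(\cdot\|\mathrm{uniform})$ is uniformly continuous on the simplex on $2^r$ points. So for a constant $C$ and all $T\ge C\log N$, the divergence in \eqref{eq:progress} is at least $B_r(y_{\le T})-\eta/2$. For smaller $T$, the term $O(\log N)$ makes \eqref{eq:speed} trivial.

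\emph{The explicit bound.} For $q=1-s$ we have $1/q\ge1+s$ and $2^{-s}\le1-s/2$. Therefore
\[
\mu_q([\tfrac12,1])=1-2^{-1/q}\ge\tfrac12+\tfrac s4 .
\]
Let $\bar s$ be the average of $1-p_t(y_t)$. Pinsker's inequality gives $B_r\ge B_1\ge2(\bar s/4)^2\log e\ge\bar s^2/6$.

\paragraph{Part 3 (One patch).}
Hard-wire the key, and replace the oracle gates by the circuit of Remark~\ref{rem:scope}. The result has polynomial size, and its depth is an absolute constant $D_0$. Apply \cref{thm:graft} with $L_0=D_0+5$. The coupling in Part 1 already allows for the error in the logits. \qed

\subsection{Proof of \cref{thm:informed} (One Step per Bit of Surprisal)}

We analyze the machine with exact emission probabilities. Rounding the logits costs at most $N^22^{-2N}$ over $N$ replies.

\paragraph{Part 1 (Cover).}
First suppose that each reply receives a fresh uniform pad, and condition on $y_{\le t_0}$. Let $U\in[0,1)$ have as its first $N^2+\ell$ digits the trace plus the pad modulo $2$, followed by fresh random digits. Then $U$ is uniform. Define a \emph{reference reply} by always choosing the child that contains $U$. It has the law of the LM.

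We claim that, up to and including the first stuck time, the machine's text is the reference reply, $\hat w_t$ is a prefix of the trace, and $U\in J_t$. Indeed, suppose $U\in I_t$. Then the $j_t\le N^2$ decoded digits are digits of $U$. So $\hat w_t$ and its extension are correct, and $J_t$ is the dyadic interval of length $2^{-j_t-\ell}$ containing $U$. If $t$ is not stuck, the emitted child contains $J_t$, and hence $U\in I_{t+1}$.

Suppose the first stuck time is $s$, with $J_s=J$. The numbers $j_t$ are nondecreasing, so $J\subseteq J_t\subseteq I_{t+1}$ for all $t_0\le t<s$. Every value of $U$ in $J$ therefore gives the same text up to time $s$, the same intervals $J_t$, and the same first stuck time. The event that these data occur is exactly $\{U\in J\}$. Given this event, $U$ is uniform on $J\subseteq I_s$. So the reference reply continues by choosing the child $I'$ with probability $|I'\cap J|/|I_t\cap J|$. This is the machine's rule, and its reply has exactly the law of the LM.

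The actual pads are fresh as long as the pairs $(x,y_{\le t_0})$ are distinct. In the experiment with fresh pads, a new reply repeats a given earlier pair with probability at most $2^{-S_{t_0}}\le2^{-k}$. The cover error is therefore at most $\binom N22^{-k}+N^22^{-2N}\le N^22^{-k}$.

\paragraph{Part 2 (Speed).}
We work with the reference reply, taking $J_t$ to be the dyadic interval of length $2^{-j_t-\ell}$ containing $U$. Call $t$ \emph{narrow} if $|I_t|<2^{-j_t-\ell/2}$.

By the definition of $j_t$, the interval $I_t$ contains the midpoint of a dyadic interval of length $2^{-j_t}$. If some time is narrow, then for some $j\le N^2$ the point $U$ lies within $2^{-j-\ell/2}$ of one of the $2^j$ midpoints at level $j$. This has probability at most $2(N^2+1)2^{-\ell/2}$.

Given $y_{\le t}$, the point $U$ is uniform on $I_t$. Time $t$ is stuck only if the interior of $J_t$ contains one of the at most $V+1$ endpoints of children. If $t$ is not narrow, this has conditional probability at most $(V+1)2^{-\ell/2}$. Thus, except with probability $O(N^{-c-2})$, no time is narrow or stuck. In that case
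\[
m_T=j_T\ge-\log|I_T|-\ell/2=S_T-S_{t_0}-\ell/2\qquad(T\ge t_0).
\]
Except with probability $N^{-c-1}$, no token of the reply has probability below $N^{-c-3}$. Then $S_{t_0}\le k+(c+3)\log N$, which gives the bound. For $T<t_0$ the bound is trivial because $S_T<k$. \qed

\subsection{Proof of \cref{thm:converse} (Matching Converses)}

\paragraph{One pass on a fixed text.}
We first show that for a fixed key, LM and text, with probability taken over $g$ alone,
\begin{equation}
\label{eq:onepass}
\Pr[\hat w\text{ begins with }w_1\cdots w_m]\le(2Z+1)^D2^{-m}.
\end{equation}
Fix the values of $g$ on all other prompts. Let $A_i$ be the set of strings first queried at depth $i$ of the circuit. For $u\in\{0,1\}^m$, put $M_i(u)=0$ if the answer at some proper prefix of $u$ in $A_i$ differs from the next bit of $u$. Otherwise put $M_i(u)=2^j$, where $j$ is the number of proper prefixes of $u$ in $A_i$. Given all the answers, the trace begins with $u$ with probability $2^{-m}\prod_iM_i(u)$. The left side of \eqref{eq:onepass} is thus at most $2^{-m}\,\E\prod_iM_i$, where $M_i=\max_uM_i(u)$.

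Given the answers at smaller depths, $A_i$ is fixed and its answers are independent and uniform. For $b\in A_i$, let $j(b)$ count the proper prefixes of $b$ in $A_i$. Put $X_b=2^{j(b)+1}$ if the answers at all these prefixes agree with $b$, and $X_b=0$ otherwise. Then $X_b$ has conditional mean $2$. Considering the longest proper prefix of $u$ in $A_i$, if there is one, shows that $M_i\le1+\sum_bX_b$. So $M_i$ has conditional mean at most $2Z+1$, and \eqref{eq:onepass} follows.

\paragraph{Part 1 (Any machine).}
If $m_T=m>S_T+s$, then the LM gives the reply probability above $2^{s-m}$. There are at most $2^{m-s}$ such replies of length $T$, and this set does not depend on $g$. Apply \eqref{eq:onepass} to each of them, and sum over $1\le m\le Z$.

\paragraph{Part 2 (Blind machines).}
Sampling from $\softmax(az+\Delta)$ is the same as choosing $\arg\max_v(z_v+\xi_v)$, where $\xi=(\Delta+G)/a$ and $G$ is fresh standard Gumbel noise. Ties have probability zero. Let $\xi^{(t)}$ be this vector at position $t$, when the source, key and program are all random. Because the machine is blind, $\xi^{(t)}$ is independent of the source's draw at position $t$.

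\emph{Cover fixes the winning probabilities.} Take any logit vector $z$. Apply the cover assumption to an LM that follows a given draw of the source before position $t$ and uses $z$ at position $t$. Averaging over the draw and the program gives, for every token $v$,
\begin{equation}
\label{eq:luce}
\big|\Pr[v\text{ maximizes }z+\xi^{(t)}]-\softmax(z)_v\big|\le\delta .
\end{equation}

\emph{The winning probabilities fix all moments.} Let $W(v\mid\xi)$ be the probability that $v$ wins with noise $\xi$, under a fresh draw of the source at one position. Put $R(v,\xi)=V\cdot W(v\mid\xi)$. Conditioning on which entry of $p$ is assigned to $v$ gives
\begin{equation}
\label{eq:R}
R(v,\xi)=\E_{p\sim\Pi}\sum_i\Pr_{(u_j)}\big[\xi_v>\xi_{u_j}+\ln(p_j/p_i)\text{ for all }j\ne i\big],
\end{equation}
where the rivals $u_j$ are distinct uniform tokens other than $v$. Let $k$ be the largest length of a vector in $\Pi$. Both $R$ and $f_\Pi$ take values in $[0,k]$.

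Expand $R^n$ using $n$ independent copies of \eqref{eq:R}, with vectors $p^1,\dots,p^n$, indices $i_1,\dots,i_n$ and rivals $u^h_j$. There are at most $k^n$ choices of the indices. For each choice, all the rivals are distinct except with probability at most $(nk)^2/(V-1)$.

When the rivals are distinct, $v$ wins all $n$ contests exactly when it wins the single contest with logits
\[
z_v=0,\qquad z_{u^h_j}=\ln\big(p^h_j/p^h_{i_h}\big),\qquad z=-\infty\text{ elsewhere}.
\]
By \eqref{eq:luce}, the probability of this event over $\xi^{(t)}$ is within $\delta$ of
\[
\frac1{1+\sum_{h=1}^n\big(1/p^h_{i_h}-1\big)}=\int_0^1\prod_{h=1}^nu^{1/p^h_{i_h}-1}\,du .
\]
Summing over the indices and averaging over the vectors, we obtain for every $v$ and $t$
\begin{equation}
\label{eq:moments}
\Big|\E\,R(v,\xi^{(t)})^n-\int_0^1f_\Pi^n\Big|\le k^n\Big(\delta+\frac{(nk)^2}{V-1}\Big).
\end{equation}

\emph{The moments fix the information per token.} Choose a polynomial that is within $\eta/3$ of $s\log s$ on $[0,k]$. By \eqref{eq:moments}, its mean at $R(v,\xi^{(t)})$ is within $\eta/3$ of its integral at $f_\Pi$, once $\delta$ is small and $V\ge V_0$. These thresholds depend only on $\Pi$ and $\eta$. Hence
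\begin{equation}
\label{eq:info}
\E\,\KL\big(W(\cdot\mid\xi^{(t)})\,\|\,\mathrm{uniform}\big)
=\frac1V\sum_v\E\big[R(v,\xi^{(t)})\log R(v,\xi^{(t)})\big]\le B(\Pi)+\eta .
\end{equation}

\emph{Information bounds progress.} Let $\mathcal P$ be the joint law of the key, the program and $y_{\le T}$. Let $\mathcal Q$ be the law in which the reply is instead uniform and independent of the other two. Under $\mathcal P$, the law of $y_t$ given the key, the program and $y_{<t}$ is the conditional average of $W(\cdot\mid\xi^{(t)})$. The chain rule, convexity and \eqref{eq:info} give
\[
\KL(\mathcal P\|\mathcal Q)\le T(B(\Pi)+\eta).
\]
For a blind machine, the event $\{m_T\ge m\}$ is determined by the key, the program and the reply. It has probability at least $\pi$ under $\mathcal P$. By \eqref{eq:onepass}, it has probability at most $q=(2Z+1)^D2^{-m}$ under $\mathcal Q$. If $q\ge1$, the claimed bound is immediate. Otherwise, data processing applied to this event gives $\KL(\mathcal P\|\mathcal Q)\ge\pi\log(1/q)-1$. Comparing the two bounds on $\KL(\mathcal P\|\mathcal Q)$ proves the claim. \qed

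\end{document}
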